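# Multitask Representation Learning via Vetoed Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multitask algorithm is given for classifiers of margin $\gamma$ that share an unknown $k$-dimensional linear representation. Each task may have its own input distribution, and its classifier may depend on that distribution in any way. In this generality, the guarantees for known efficient methods need a power of $1/\gamma$ examples per task, while searching for the representation takes time exponential in $k/\gamma^2$. We show that quasi-polynomial time suffices. With $T$ examples from each of $M$ tasks, one kernel perceptron achieves average error at most $k/T+Q/M$, where $Q=\exp(O(k^3\log^2(2k/\gamma)))$, in time $Q\,T^{O(k)}$ per task. The term $k/T$ is the guarantee available to a learner that is told the representation. The algorithm never estimates the representation. It learns to name, for any $k+1$ inputs, one labeling that will not occur. The same algorithm handles every fixed semialgebraic family of task-specific classifiers, and a variant tolerates random label noise. We also show that the exponent of $1/\gamma$ must grow with $k$ for statistical query methods, and that a fully polynomial algorithm would break learning parity with noise.

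**Keywords:** meta-learning, multitask learning, large margin, kernel selection, adaptive pooling, rational approximation, one-inclusion graphs, statistical queries

## 1. Introduction

The case for multitask learning is that many small data sets can jointly pay for a representation that none could afford alone. Statistically, this case has been made with almost no assumptions on the data. Computationally, it has mostly been made for well-conditioned inputs that look alike from one task to the next.

Consider a network of clinics, each diagnosing a different condition from the same measurements. Suppose that every diagnosis is a threshold on a combination of a few unknown physiological scores. Knowing the scores, a clinic would need only a handful of labeled patients. However, each clinic sees its own population, and a specialist receives precisely the cases that lie near its decision boundary. The margin is then small, and the relevant direction is one along which that clinic's inputs barely vary. Can the clinics still obtain the full benefit of the shared scores without searching over all candidates for them?

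This article shows that they can, in quasi-polynomial time and given quasi-polynomially many tasks. Section 2 reviews previous work and Section 3 sets up the problem. Section 4 replaces the representation by a weaker object, called a veto, and Section 5 learns a veto with one kernel machine. Sections 6 and 7 give the guarantees for linear and nonlinear classifiers. Section 8 gives lower bounds and Section 9 concludes. The Appendix contains the formal statements and proofs.

## 2. Previous Work

The article draws on three areas: the statistics of shared representations, efficient multitask algorithms, and polynomial methods for large margin learning.

Baxter (2000) and Maurer et al. (2016) showed that the cost of a representation can be spread over tasks. Aliakbarpour et al. (2024) developed a distribution-free theory based on small certificates of non-realizability. They proved that $k+2$ examples per task suffice to learn a $k$-dimensional representation for halfspaces with a bias term. These results optimize over all representations and do not supply an efficient way to do so. With margin $\gamma$, a random projection (Arriaga and Vempala, 2006) followed by exhaustive search takes time $\exp(\tilde O(k/\gamma^2))$. We know of no faster earlier method whose sample size per task is independent of $\gamma$ on arbitrary distributions.

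Jebara (2011), the starting point of this article, couples support vector machines through shared feature selection, kernel selection or adaptive pooling, and asks for generalization guarantees. Argyriou et al. (2008) give a convex relaxation for shared subspaces, which Maurer and Pontil (2013) analyze. Bairaktari et al. (2023) give an efficient distribution-free algorithm when the representation is a subset of coordinates. On worst-case distributions, these guarantees all need a power of $1/\gamma$ examples per task. Stronger guarantees are known under conditions on the inputs such as log-concavity, isotropy or well-conditioned designs, mostly for regression (Balcan et al., 2015; Tripuraneni et al., 2021; Thekumparampil et al., 2021; Cai et al., 2026).

Our tools have the following sources. Newman's (1964) rational approximation was used by Beigel et al. (1995) to combine threshold functions. Klivans and Servedio (2008) used it to learn functions of a few large margin halfspaces in quasi-polynomial time, which is the closest single-task result. Arora and Ge (2011) linearize polynomial constraints on batches of examples, and Shalev-Shwartz et al. (2011) use one kernel that contains all the polynomials required. Bousquet et al. (2021) learn functions that avoid label patterns and pass them to the one-inclusion predictor of Haussler et al. (1994). They do so for a single task and without a bound on running time. The new step here is that a shared representation makes pattern avoidance *linearly separable*, with one separator for all tasks.

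## 3. Multitask Learning

There are $M$ tasks. Task $m$ has a data set $\mathcal D_m$ of $T$ *iid* examples $(x,y)$ from a distribution $\mathcal P_m$, and the data sets are independent. Labels lie in $\{\pm1\}$ and inputs lie in the unit ball of a Hilbert space $\mathcal H$. Inputs are accessed only through inner products, so $\mathcal H$ may be the feature space of any normalized kernel. The shared representation is an unknown linear map $U:\mathcal H\to\mathbb R^k$ with $\|U\|\le1$. For $\gamma\in(0,1]$, we consider the following scenarios.

- **Shared Subspace:** There are unit vectors $\theta_1,\dots,\theta_M$, spanning at most $k$ dimensions, such that $y\langle\theta_m,x\rangle\ge\gamma$ almost surely under $\mathcal P_m$. We call such tasks *$(k,\gamma)$-separable*. This is kernel selection over the infinite dictionary of all linear kernels of rank $k$.
- **Adaptive Pooling:** Each task is separated with margin $\gamma$ by one of $k$ unknown communal classifiers. This is a special case of the first scenario.
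- **Nonlinear Classifiers:** Task $m$ labels $x$ by $g_m(Ux)$, where $g_m$ belongs to a family $\mathcal G$ of classifiers on $\mathbb R^k$. The tasks are *$(\mathcal G,\gamma)$-separable* if, almost surely under $\mathcal P_m$, we have $g_m(z)=y$ for all $z$ with $\|z-Ux\|_\infty<\gamma$.

Let $v$ be the VC dimension of the task-specific classifiers on $\mathbb R^k$, so $v=k$ in the linear scenarios. Throughout, $n=v+1$ and $T\ge\max(n,2)$. Write $\mathrm{err}_m$ for the probability, over the data and the algorithm, of misclassifying a fresh example of task $m$.

## 4. Representations and Vetoes

A *veto* is a function $b$ that assigns a labeling $b(\mathbf x)\in\{\pm1\}^n$ to each $n$-tuple of inputs $\mathbf x=(x_1,\dots,x_n)$. A labeling of a sequence of inputs is *admissible* if no subsequence of length $n$ carries its vetoed labeling.

A known representation supplies a veto that is never wrong, since $Ux_1,\dots,Ux_n$ cannot be shattered. Conversely, under *any* veto the admissible labelings of a sequence have VC dimension at most $v$. This holds even if the choices of $b$ on different tuples are consistent with no representation at all.

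Such a family is all that the *one-inclusion rule* needs. Insert the query at a uniformly random position among $T-1$ labeled inputs. Form the graph whose vertices are the admissible labelings of this sequence and whose edges join labelings that differ in one position. The graph of a family of VC dimension at most $v$ has an orientation with all out-degrees at most $v$, which a maximum flow finds (Haussler et al., 1994; Haussler, 1995). Compute it from the unlabeled sequence alone. If two vertices agree with the known labels, predict with the head of their edge. If one does, predict with it. Otherwise predict arbitrarily.

Whenever the true labeling is admissible, this rule errs at no more than $v$ of the $T$ positions. It remains to learn a veto that is rarely wrong.

## 5. From Vetoes to a Single Kernel Machine

Give each labeling $\mathbf y\in\{\pm1\}^n$ a score $f_{\mathbf y}(\mathbf x)$, and veto the labeling with the lowest score. The true labeling $\mathbf y$ escapes the veto whenever

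$$f_{\mathbf y}(\mathbf x)-2^{-n}\sum_{\mathbf y'}f_{\mathbf y'}(\mathbf x)\ \ge\ 1.\tag{1}$$

The usual discrimination constraints require the true label to beat every alternative. Equation 1 only requires it to beat the average. The constraint is linear in the scores and contains no task-specific parameter, so tuples from all tasks can be pooled in one support vector machine or perceptron.

We use the perceptron. Given a list $\mathcal S$ of labeled tuples, set

$$f_{\mathbf y}(\mathbf x)=\sum_{(\mathbf x',\mathbf y')\in\mathcal S:\ \mathbf y'=\mathbf y}\exp\Big(\sum_{i=1}^n\langle x_i,x_i'\rangle\Big),\qquad b(\mathbf x)=\arg\min_{\mathbf y}f_{\mathbf y}(\mathbf x),\tag{2}$$

with ties broken lexicographically.

**Algorithm 1** Multitask Veto Learning

| Step | |
|---|---|
| 0 | Input the data sets $\mathcal D_1,\dots,\mathcal D_M$ and the tuple length $n$. |
| 1 | Let $\mathcal S$ be empty. |
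| 2 | For $m=1,\dots,M$ do: |
| 2a | Let $b_m$ be the veto given by Equation 2. |
| 2b | Output for task $m$ the one-inclusion rule with veto $b_m$ and $T-1$ examples of $\mathcal D_m$. |
| 2c | If some subsequence of $\mathcal D_m$ carries the labeling vetoed by $b_m$, append one such labeled tuple to $\mathcal S$. |

The algorithm is told neither $\gamma$ nor $\mathcal G$.

It is not evident that Equation 1 can be satisfied for all tasks at once. For $k=1$ it can: the score $y_1y_2(Ux_1)(Ux_2)/\gamma^2$ has mean zero over labelings and is at least one on every task. For larger $k$, the impossible labeling is the sign pattern of a linear dependence among $Ux_1,\dots,Ux_n$, which is a discontinuous function of the inputs. We approximate it by a rational function of degree logarithmic in $1/\gamma$. The denominator does not involve the labels, so clearing it preserves the comparison with the average and leaves polynomial scores.

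### 5.1 Non-Separable Case

Suppose that each label is flipped independently with a known probability $\eta\in(0,1/2)$. Two changes are needed.

In Step 2c, take the first $n$ inputs $\mathbf x$ of the task and their noisy labels $\tilde{\mathbf y}$. Always append $(\mathbf x,\mathbf b)$, where $\mathbf b=b_m(\mathbf x)$, and multiply its term in Equation 2 by

$$\omega=\prod_{i=1}^n\frac12\Big(1+\frac{b_i\tilde y_i}{1-2\eta}\Big).$$

This is an unbiased estimate of the indicator that the veto was wrong, in the manner of Natarajan et al. (2013).

In Step 2b, insert the query at a random position as before. Predict with an admissible labeling drawn with probability proportional to $(\eta/(1-\eta))^{d/2}$, where $d$ counts its disagreements with the observed labels that precede the query. This is the weighted majority rule for noisy labels (see Ben-David et al., 2009). Theorem 5 shows that the resulting error is $O(v\log T/((1-2\eta)^2T))$ plus a term that vanishes as $M$ grows.

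## 6. Shared Subspaces and Adaptive Pooling

Theorem 1 in the Appendix is the main result. It guarantees that, on any $(k,\gamma)$-separable tasks, Algorithm 1 stores at most $Q$ tuples and achieves

$$\frac1M\sum_{m=1}^M\mathrm{err}_m\ \le\ \frac kT+\frac QM,\qquad Q=\exp\big(O(k^3\log^2(2k/\gamma))\big).$$

Thus error $\varepsilon$ is reached with $2k/\varepsilon$ examples per task once $M\ge2Q/\varepsilon$. When $\gamma\le1/\sqrt k$, order $k/\varepsilon$ examples are necessary even if the subspace is known, because an orthonormal basis of it is shattered with that margin. For constant $k$ and $\varepsilon$, the comparison is as follows.

| Method | Examples per task | Time |
|---|---|---|
| Independent support vector machines | $O(1/\gamma^2)$ | $\mathrm{poly}(1/\gamma)$ |
| Search over representations | $O(1)$ | $\exp(\tilde O(1/\gamma^2))$ |
| Algorithm 1 | $O(1)$ | $(1/\gamma)^{O(\log(1/\gamma))}$ |

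The veto also transfers. Suppose that tasks are drawn *iid* from an *environment*, meaning a distribution over a separable collection of tasks, and that each training task has only $k+1$ examples. Output $b_m$ for a uniformly random $m$. At most $Q$ of the $M$ training tuples were vetoed, so a tuple from a fresh task is vetoed with probability at most $Q/M$. By a union bound, a fresh task with $T-1$ examples then has error at most $k/T+\binom T{k+1}Q/M$. A bias term adds one dimension, so this gives a quasi-polynomial learner, in the large margin case, for the $k+2$ examples per task of Aliakbarpour et al. (2024).

## 7. Nonlinear Classifiers

Call $\mathcal G=\{g_c\}$ *semialgebraic* if $c$ ranges over a semialgebraic set and $\{(c,z):g_c(z)=1\}$ is a finite Boolean combination of polynomial inequalities. Examples include polynomial thresholds, oblique decision trees and rectified linear networks, each of a fixed size.

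Theorem 4 shows that for every such family, Algorithm 1 achieves

$$\frac1M\sum_{m=1}^M\mathrm{err}_m\ \le\ \frac vT+\frac{\exp(C_{\mathcal G}\log^2(2/\gamma))}{M}.$$

In particular, networks with a shared first layer of width $k$ and task-specific upper layers can be learned as if the first layer were given.

If $\mathcal G$ contains only the indicator of a quadrant, then $v=0$ and the problem is to learn an intersection of two large margin halfspaces. The bound then has the same form as that of Klivans and Servedio (2008). This class has dimension complexity $\exp(\Omega(\log^2(1/\gamma)))$ (Bun et al., 2019), so no fixed kernel gives a margin that improves the exponent in this generality.

## 8. Computational Limits

Theorem 6 shows that a fully polynomial version of Theorem 1 should not be expected.

Its first part is unconditional. It concerns learners that estimate expectations of arbitrary bounded functions of a task's entire data set, which includes moment methods and gradient methods with inexact gradients. These need $(1/\gamma)^{\Omega(\sqrt k/\log k)}$ queries or a correspondingly fine precision, even when each task has a small power of $1/\gamma$ examples.

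Its second part concerns all algorithms. Matching the sample size of Theorem 1 in polynomial time would break learning parity with constant noise on $B$ bits in time $2^{O(\sqrt B\log B)}$. The algorithm of Blum et al. (2003) takes time $2^{O(B/\log B)}$.

## 9. Discussion

The full statistical benefit of a shared representation can be obtained without finding that representation. The tasks need only agree on labelings that do not occur, and this is a convex problem. It reduces the time for distribution-free multitask learning with $O(k/\varepsilon)$ examples per task from exponential to quasi-polynomial in $1/\gamma$.

Several limitations remain. The upper and lower bounds do not meet, and we do not know whether polynomial time is possible for fixed $k\ge2$. The number of tasks is quasi-polynomial, whereas exhaustive search needs only polynomially many. Random label noise is tolerated, but we give no guarantee under adversarial noise or outlier tasks. Finally, the constants are large and we make no claim about practical performance.

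## Appendix A. Bounding the Error for Linear Classifiers

**Theorem 1** *Let the tasks be $(k,\gamma)$-separable with $k\ge1$. Set $n=k+1$, $\ell=\lceil\log_2(2n^2/\gamma)\rceil$ and $Q=2^{400n^3\ell^2}$. Then Algorithm 1 almost surely stores at most $Q$ tuples, and*

$$\frac1M\sum_{m=1}^M\mathrm{err}_m\le\frac kT+\frac QM.$$

*Processing a task or answering a query takes $Q\,T^{O(n)}$ arithmetic operations and kernel evaluations.*

**Proof** The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. By Lemma 2 below, it suffices to construct polynomials of small degree and weight that lie below their average at the true labeling. We first find an approximate linear dependence, then detect its signs, and finally clear denominators.

Let $U$ give the coordinates in an orthonormal basis of the span of the $\theta_m$, padded with zeros if necessary. Put $\tau=2^{-\ell}$ and $\delta=\tau^4$. Note that $\ell\ge3$, $n\le2^{\ell/2}$ and $\gamma\ge2n\tau$.

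*An approximate dependence.* Fix $n$ examples $(\mathbf x,\mathbf y)$ of one task $m$, and define

$$Z=(Ux_1,\dots,Ux_n)\in\mathbb R^{k\times n},\qquad G=Z^\top Z,\qquad R=\delta(G+\delta I)^{-1}.$$

Then $0\prec R\preceq I$, so $|R_{ij}|\le1$. Since $n>k$, the matrix $G$ is singular and $R$ has eigenvalue one. Hence some diagonal entry of $R$ is at least $1/n$.

Call an index $j$ *heavy* if $R_{jj}\ge\tau$. We claim that

$$\text{for every heavy }j\text{ there is }i\ne j\text{ with }y_iy_jR_{ij}\le-\tau^2.\tag{3}$$

Let $c=U\theta_m$ and $a_i=y_i\langle c,Ux_i\rangle\in[\gamma,1]$. The eigenvalues of $RGR$ have the form $\delta^2g/(g+\delta)^2\le\delta/4$ with $g\ge0$. Therefore

$$\sum_iy_iy_jR_{ij}a_i=y_j\,c^\top ZRe_j\le\|ZRe_j\|\le\tau^2/2.$$

The term $i=j$ is at least $\tau\gamma\ge2n\tau^2$. The other terms thus sum to at most $-n\tau^2$, and one of them is at most $-\tau^2$. Since $0<a_i\le1$, Equation 3 follows.

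*Detecting the signs.* Let $N=N_{2\ell,n}$ be the polynomial of Lemma 3. Since $\ell\ge3$, it has degree at most $5n\ell$ and weight at most $2^{7n\ell^2}$. With $q=16n^2\ell$, define for each $\sigma\in\{\pm1\}^n$

$$H_\sigma=\sum_{j=1}^n(nR_{jj})^q\prod_{i\ne j}N(\sigma_i\sigma_jR_{ij}).$$

For fixed $j$ and uniform $\sigma$, the signs $\sigma_i\sigma_j$ with $i\ne j$ are independent and uniform. Writing $\bar N(u)=(N(u)+N(-u))/2\ge1/2$, the average of $H_\sigma$ is therefore

$$\bar H=\sum_{j=1}^n(nR_{jj})^q\prod_{i\ne j}\bar N(R_{ij})\ \ge\ 2^{1-n}.$$

The inequality uses an index with $R_{jj}\ge1/n$.

Compare $H_{\mathbf y}$ with $\bar H$ term by term. If $j$ is heavy, every factor satisfies $N(y_iy_jR_{ij})\le2\bar N(R_{ij})$. By Lemma 3, the factor given by Equation 3 is at most $2\cdot9^{-n}\bar N(R_{ij})$. So the $j$'th term of $H_{\mathbf y}$ is at most $2^{n-1}9^{-n}\le1/4$ times that of $\bar H$. If $j$ is not heavy, its term is at most

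$$(n\tau)^q\,2^{7n^2\ell^2}\le2^{-q\ell/2+7n^2\ell^2}=2^{-n^2\ell^2}.$$

These terms sum to at most $n2^{-9n^2}\le\bar H/4$. Hence $H_{\mathbf y}\le\bar H/2$, and

$$\bar H-H_{\mathbf y}\ge2^{-n}.$$

*Clearing denominators.* As a polynomial in the entries of $R$, each $2^nH_\sigma$ has degree at most $p=21n^2\ell$ and weight at most

$$2^n\,n^{q+1}\,2^{7n^2\ell^2}\le2^{16n^2\ell^2}\le2^{8n^3\ell^2}.$$

Let $\Delta=\det(G+\delta I)\ge\delta^n$, so that $R=\delta\,\mathrm{adj}(G+\delta I)/\Delta$. Then

$$P_\sigma(Z)=(\Delta/\delta^n)^p\,2^nH_\sigma$$

is a polynomial in $Z$ of degree at most $r=2np=42n^3\ell$. The factor $(\Delta/\delta^n)^p$ is at least one and does not depend on $\sigma$. Thus $2^{-n}\sum_\sigma P_\sigma(Z)-P_{\mathbf y}(Z)\ge1$, as Lemma 2 requires.

Each entry of $G+\delta I$ has weight at most $n$ as a polynomial in $Z$. So $\Delta$ and the entries of the adjugate have weight at most $n!\,n^n\le2^{n\ell}$. It follows that $P_\sigma$ has weight at most

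$$S=(2^{n\ell}\delta^{-n})^p\,2^{8n^3\ell^2}=2^{113n^3\ell^2}.$$

Finally, $r\le42\ell\,2^{3\ell/2}\le2^{4\ell}$, so $r!\le r^r\le2^{168n^3\ell^2}$. Therefore $(2e)^n\,r!\,S^2\le Q$, and Lemma 2 completes the proof. ■

**Lemma 2** *Let $P_\sigma$, for $\sigma\in\{\pm1\}^n$, be polynomials on $\mathbb R^{k\times n}$ of degree at most $r$ and weight at most $S$. Suppose that $n$ examples $(\mathbf x,\mathbf y)$ from any one task almost surely satisfy*

$$2^{-n}\sum_\sigma P_\sigma(Z)-P_{\mathbf y}(Z)\ge1,\qquad Z=(Ux_1,\dots,Ux_n).$$

*If $Q\ge(2e)^n\,r!\,S^2$, then Algorithm 1 stores at most $Q$ tuples and has average error at most $v/T+Q/M$. It uses $Q\,T^{O(n)}$ operations per task or query.*

**Proof** View $\mathbf x$ as a vector in $\mathcal H^n$ and let $\phi(\mathbf x)=\bigoplus_{d\ge0}\mathbf x^{\otimes d}/\sqrt{d!}$. This is the feature map of the kernel in Equation 2. Each entry of $Z$ is a linear functional of $\mathbf x$ of norm at most one. A monomial of degree $d$ in $Z$ is thus a linear functional of $\phi(\mathbf x)$ of norm at most $\sqrt{d!}$. Hence $P_\sigma(Z)=\langle w_\sigma,\phi(\mathbf x)\rangle$ with $\|w_\sigma\|\le S\sqrt{r!}$.

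Let $e_\sigma$ be the standard basis of $\mathbb R^{2^n}$, and define

$$\psi(\mathbf x,\mathbf y)=(e_{\mathbf y}-2^{-n}\mathbf 1)\otimes\phi(\mathbf x),\qquad w^*=-\sum_\sigma e_\sigma\otimes w_\sigma,\qquad w=\sum_{(\mathbf x',\mathbf y')\in\mathcal S}\psi(\mathbf x',\mathbf y').$$

Then $\|\psi\|^2\le e^n$ and $e^n\|w^*\|^2\le Q$. Every tuple from a task has $\langle w^*,\psi(\mathbf x,\mathbf y)\rangle\ge1$. Moreover, $\langle w,\psi(\mathbf x,\mathbf y)\rangle$ equals the left side of Equation 1, so it is at most zero when $\mathbf y$ is vetoed. As in Novikoff (1962), after $J$ tuples have been stored,

$$J\le\langle w^*,w\rangle\le\|w^*\|\sqrt{Je^n}.$$

This gives $J\le Q$.

Let $p_m$ be the probability that task $m$ adds a tuple, so that $\sum_mp_m\le Q$. The veto $b_m$ depends only on earlier tasks. The sequence formed from $T-1$ training examples and a fresh query consists of $T$ *iid* examples. It is independent of $b_m$ and of the position of the query. Its true labeling is therefore inadmissible with probability exactly $p_m$. When that labeling is admissible, an error at a position requires an outgoing edge in that direction, and there are at most $v$ of these. So $\mathrm{err}_m\le v/T+p_m$.

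Step 2c evaluates the veto at most $T^n$ times. By Sauer's lemma, each prefix of a sequence has at most $(T+1)^v$ admissible labelings. They can be listed by extending one position at a time, and the flow problem has size $T^{O(n)}$. ■

**Lemma 3** *For positive integers $d$ and $s$, let $N_{d,s}(u)=\prod_{h=0}^d(1+2^hu)^{2s}$. This polynomial is non-negative, has degree $2s(d+1)$ and has weight at most $2^{s(d+1)(d+2)}$. Also $N_{d,s}(u)\ge1$ for $u\ge0$, and*

$$N_{d,s}(-u)\le9^{-s}N_{d,s}(u)\qquad\text{for }2^{-d}\le u\le1.$$

**Proof** This is Newman's construction. The weight bound follows from $1+2^h\le2^{h+1}$. For $u\ge0$, each ratio $|1-2^hu|/(1+2^hu)$ is at most one. For $2^{-d}\le u\le1$, some $h$ has $1\le2^hu\le2$, and that ratio is at most $1/3$. The other claims are immediate. ■

## Appendix B. Bounding the Error for Semialgebraic Classifiers

**Theorem 4** *Let $\mathcal G$ be a semialgebraic family of classifiers on $\mathbb R^k$ with VC dimension $v$. There is a constant $C_{\mathcal G}$ such that, for all $(\mathcal G,\gamma)$-separable tasks, the hypotheses and conclusions of Lemma 2 hold with $n=v+1$ and $Q=\exp(C_{\mathcal G}\log^2(2/\gamma))$.*

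**Proof** All constants depend only on $\mathcal G$. For $\sigma\in\{\pm1\}^n$, let $A_\sigma$ be the set of $Z\in\mathbb R^{k\times n}$ whose columns are labeled $\sigma$ by some member of $\mathcal G$. Since $n>v$, no $Z$ lies in every $A_\sigma$.

By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic. So there are nonzero polynomials $p_1,\dots,p_J$ whose signs at $Z$ determine membership in every $A_\sigma$. Scale them so that $|p_j|\le1$ on $[-2,2]^{k\times n}$, and let $d_0\ge1$ bound their degrees. For each $\pi\in\{\pm1\}^J$, choose a labeling $\lambda(\pi)$ such that no $Z$ with sign vector $\pi$ lies in $A_{\lambda(\pi)}$. Put $\zeta=2^{-n-2}/J$.

The values $p_j(Z)$ may be arbitrarily small, so we perturb $Z$. Let $\mathcal W\subset(-1,1)^{k\times n}$ be a finite product grid with at least $d_0/\zeta$ values per coordinate. We claim that there is $c\in(0,1)$ such that, for every $j$, $Z$ and $\gamma\le1$,

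$$|p_j(Z+\gamma W)|\ge c\gamma^{d_0}\quad\text{for all but a fraction }\zeta\text{ of }W\in\mathcal W.\tag{4}$$

By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $d_0$ vanishes at no more than $\zeta|\mathcal W|$ grid points. Its $(\lfloor\zeta|\mathcal W|\rfloor+1)$'th smallest absolute value on the grid is therefore positive. This value is continuous and homogeneous in the coefficients, so by compactness it is at least a positive constant times the weight. Now $W\mapsto\gamma^{-\deg p_j}p_j(Z+\gamma W)$ has the same top-degree terms as $p_j$. Its weight is thus bounded below independently of $Z$ and $\gamma$, which proves Equation 4.

Let $N=N_{d,s}$ with $d=\lceil\log_2(1/(c\gamma^{d_0}))\rceil$ and $s=\lceil\log_9(1/\zeta)\rceil$. Define $\rho(u)=N(u)/(N(u)+N(-u))$ and consider the following experiment. Draw $W$ uniformly from $\mathcal W$. Set $\pi_j=1$ with probability $\rho(p_j(Z+\gamma W))$ and $\pi_j=-1$ otherwise, independently over $j$. Output $\lambda(\pi)$. Let $F_\sigma(Z)$ be the probability that the output is $\sigma$, so that $\sum_\sigma F_\sigma(Z)=1$.

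Suppose that $Z$ and $\mathbf y$ come from one task. The margin condition gives $Z+\gamma W\in A_{\mathbf y}$ for all $W\in\mathcal W$. So the output differs from $\mathbf y$ whenever $\pi$ is the sign vector at $Z+\gamma W$. By Equation 4 and Lemma 3, each $\pi_j$ fails to be that sign with probability at most $2\zeta$. Hence $F_{\mathbf y}(Z)\le2J\zeta=2^{-n-1}$.

The common denominator

$$\Delta(Z)=\prod_{W\in\mathcal W}\prod_{j=1}^J\Big(N\big(p_j(Z+\gamma W)\big)+N\big(-p_j(Z+\gamma W)\big)\Big)$$

is at least one. The polynomials $P_\sigma=2^{n+1}\Delta F_\sigma$ have average $2\Delta$, while $P_{\mathbf y}\le\Delta$. They therefore satisfy the inequality of Lemma 2.

Each $P_\sigma$ is a combination of a bounded number of products of $J|\mathcal W|$ polynomials $N(\pm p_j(Z+\gamma W))$, with bounded coefficients. Each $p_j(Z+\gamma W)$ has bounded degree and weight in $Z$. So $P_\sigma$ has degree $O(d)$ and weight $2^{O(d^2)}$, where $d=O(\log(2/\gamma))$. ■

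## Appendix C. Random Label Noise

**Theorem 5** *Assume the setting of Theorem 1 or Theorem 4, with the corresponding $Q$, and let labels be flipped independently with probability $\eta\in(0,1/2)$. Measured against the noise-free labels, the algorithm of Section 5.1 satisfies*

$$\frac1M\sum_{m=1}^M\mathrm{err}_m\le\frac{2v\log(T+1)}{(1-2\eta)^2T}+\binom Tn\frac{\sqrt{Q/M}}{(1-2\eta)^n}.$$

**Proof** Use the notation of Lemma 2. Task $m$ adds $\omega\,\psi(\mathbf x,\mathbf b)$ to $w$, where $|\omega|\le(1-2\eta)^{-n}$. Given the past and the noise-free tuple $(\mathbf x,\mathbf y)$, the mean of $\omega$ is the indicator of $\mathbf b=\mathbf y$. Let $p_m$ now denote the probability of that event.

Since $\langle w,\psi(\mathbf x,\mathbf b)\rangle\le0$ before each update, the final vector satisfies $\mathrm E\|w\|^2\le Me^n(1-2\eta)^{-2n}$. It also satisfies $\mathrm E\langle w^*,w\rangle\ge\sum_mp_m$. Hence $\sum_mp_m\le(1-2\eta)^{-n}\sqrt{QM}$. The noise-free labeling of the prediction sequence is inadmissible with probability at most $\binom Tnp_m$, which accounts for the second term.

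Now fix a sequence whose noise-free labeling is admissible. Let $\Phi_t\ge1$ be the total weight of admissible labelings before position $t$, divided by the weight of the true one. Then $\Phi_1\le(T+1)^v$. Let $\mu_t$ be the fraction of weight that is wrong at position $t$. This is the error probability of a query placed there.

Observing the noisy label multiplies the relative weight of the wrong labelings by a factor with mean $2\sqrt{\eta(1-\eta)}\le1-(1-2\eta)^2/2$. By Jensen's inequality,

$$\mathrm E\log\Phi_{t+1}\le\mathrm E\log\Phi_t-\tfrac12(1-2\eta)^2\,\mathrm E\mu_t.$$

Summing over $t$ and dividing by $T$ gives the first term. ■

## Appendix D. Lower Bounds

In this appendix, tasks are drawn *iid* from a $(k,\gamma)$-separable environment. The learner outputs a rule that maps $T$ labeled examples of a fresh task and a query to a label. A *statistical query* of tolerance $\tau$ (Kearns, 1998) is a $[-1,1]$-valued function of one task's $T$ examples. It is answered by its expectation up to an adversarial error $\tau$.

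**Theorem 6**

*(a) There is $c>0$ with the following property. Let $k\ge11$, let $\gamma$ be small enough in terms of $k$, and let $T\le\gamma^{-c/(k\log k)}$. Put $K=\gamma^{-c\sqrt k/\log k}$. Every learner that makes at most $K$ statistical queries of tolerance $1/K$ has error above $1/5$ on some $(k,\gamma)$-separable environment.*

*(b) For every $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that a learner has error at most $1/5$ on all $(k,\gamma)$-separable environments with $T=\lceil k/\varepsilon\rceil$. Suppose that it trains and predicts in time polynomial in $k$, $1/\gamma$ and the input dimension. Then uniform examples of a parity on $B$ bits with noise rate $\eta$ can be distinguished from randomly labeled examples, with constant advantage, in time $2^{O(\sqrt B\log B)}$.*

**Proof** Both parts use Lemma 7 below. A task is the uniform distribution on $L\ge2T$ examples $(x(t,a_t),y_t)$, where $a_1,\dots,a_L$ are uniform in $\{\pm1\}^B$. In the *null* environment the labels are independent and uniform. A query is then unseen with probability at least $1/2$, so every rule has error at least $1/4$.

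*Part (a).* Let $j=\lfloor(k-1)/2\rfloor\ge5$, $D=\lceil2B/\sqrt j\rceil$ and $L=\lfloor2^{B/j^{3/2}}\rfloor$. Take

$$u_t=\big(1,\,t/L,\,\dots,\,(t/L)^{2j}\big)/\sqrt k.$$

For $|E|\le j$, the polynomial $\prod_{i\in E}((z-i/L)^2-1/(2L^2))$ has weight at most $4^j$. At $z=t/L$ it has magnitude at least $(2L^2)^{-j}$, and it is negative exactly when $t\in E$. So Lemma 7 applies with $\beta=(8L^2)^{-j}/\sqrt k$.

For large $B$, the resulting margin is at least $2^{-CB\log k/\sqrt k}$, where $C$ is an absolute constant. Choose $B=\lfloor\sqrt k\log_2(1/\gamma)/(C\log k)\rfloor$. The margin is then at least $\gamma$. If $c$ is small enough, also $2T\le L$ and $K\le2^{B/10}$.

For $\mathbf s=(s_1,\dots,s_L)$, let $\mathrm E_{\mathbf s}$ denote expectation when $y_t=\chi_{s_t}(a_t)$, and let $\mathrm E_0$ denote the null expectation. For large $B$, more than $j$ labels disagree with $f_t(a_t)$ with probability at most $(2Le^{-2B/j})^{j+1}\le2^{-B}$. Conditioning this event away gives a $(k,\gamma)$-separable environment and changes the expectation of any query by at most $2^{1-B}$.

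After averaging over the sampling within a task, a query becomes a function $F$ of $(a_t,y_t)_{t\le L}$ with $|F|\le1$. So does the error of the output rule. The density of $\mathrm E_{\mathbf s}$ with respect to $\mathrm E_0$ is $\prod_t(1+y_t\chi_{s_t}(a_t))$. Hence

$$\mathrm E_{\mathbf s}F-\mathrm E_0F=\sum_{\emptyset\ne A\subseteq\{1,\dots,L\}}\mathrm E_0\Big[F\prod_{t\in A}y_t\chi_{s_t}(a_t)\Big].$$

The terms are Fourier coefficients of $F$. Distinct pairs $(A,(s_t)_{t\in A})$ give distinct characters. For uniformly random $\mathbf s$, the Cauchy–Schwarz inequality and Parseval's identity bound the mean of $|\mathrm E_{\mathbf s}F-\mathrm E_0F|$ by

$$\Big(\sum_{A\ne\emptyset}2^{-B|A|}\Big)^{1/2}\le\sqrt{2L2^{-B}}\le\sqrt2\cdot2^{-B/4}.$$

Answer every query by its null expectation. The queries and the output rule are then independent of $\mathbf s$. By Markov's inequality and a union bound, all of these at most $K+1$ functions have $|\mathrm E_{\mathbf s}F-\mathrm E_0F|\le2^{-B/10}/2$, except with probability $6\cdot2^{-B/20}$. On that event the answers are valid for the conditioned environment, and the error is at least $1/4-2^{-B/10}$. Some $\mathbf s$ therefore gives expected error above $1/5$.

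*Part (b).* Let $L=B$, $j=\lceil3\eta B\rceil$ and $D=\lceil\sqrt{2B\log(2/\eta)}\rceil$. We use the following fact (Foucart and Rauhut, 2013, Theorems 6.13 and 9.2). A random sign matrix $A$ with $L$ unit-norm columns $A_t$ and $O(j\log(eL/j))$ rows satisfies, with probability $1-o(1)$,

$$\|\lambda_E\|_1\le\tfrac14\|\lambda\|_1+2\sqrt j\,\|A\lambda\|_2\qquad\text{for all }\lambda\in\mathbb R^L\text{ and }|E|\le j.$$

By the minimax theorem, each such $E$ then has a vector $z$ with $\|z\|\le2\sqrt j$ and $\|A^\top z-\mathbf 1_E\|_\infty\le1/4$. Take $u_t=(1,A_t)/\sqrt2$ and normalize $(1/2,-z)$. This shows that Lemma 7 applies with $\beta=\Omega(1/\sqrt j)$ and $k=O(\eta\log(1/\eta)B)$. For small $\eta$ and large $B$, we have $2\lceil k/\varepsilon\rceil\le L$. Both $1/\gamma$ and the input dimension are $2^{O(\sqrt B\log B)}$.

Build each task from $L$ fresh examples $(a_t,y_t)$ of the given source. Run the learner up to its time bound, and report whether it classifies a query from a fresh task correctly.

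If the source is a noisy parity $\chi_s$, take every $s_t=s$. Each label then disagrees with $f_t(a_t)$ independently with probability at most $2\eta$. By Hoeffding's inequality, a task has more than $j$ disagreements with probability at most $e^{-2\eta^2B}$. Only $2^{O(\sqrt B\log B)}$ tasks are used, so their joint law is within total variation $o(1)$ of a separable environment. The error is thus at most $1/5+o(1)$. With random labels it is at least $1/4$. ■

**Lemma 7** *Let $1\le D\le B$, and let $u_1,\dots,u_L$ lie in the unit ball of $\mathbb R^k$. Suppose that every set $E$ of at most $j$ indices has a unit vector $c_E$ with $\langle c_E,u_t\rangle\le-\beta$ on $E$ and $\langle c_E,u_t\rangle\ge\beta$ off $E$. For $a\in\{\pm1\}^B$, define*

$$\xi(a)=(1,a/\sqrt B)/\sqrt2,\qquad x(t,a)=e_t\otimes\xi(a)^{\otimes D}\otimes u_t.$$

*Then for any parities $\chi_{s_t}(a)=\prod_{i\in s_t}a_i$, $t=1,\dots,L$, there are sign functions $f_t$ and a $k$-dimensional subspace $V$ with two properties.*

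1. *For uniform $a$, $\Pr[f_t(a)\ne\chi_{s_t}(a)]\le2e^{-D^2/(2B)}$.*
2. *If $y_t\ne f_t(a_t)$ for at most $j$ indices, then a unit vector of $V$ separates the $L$ examples $(x(t,a_t),y_t)$ with margin $\beta L^{-1/2}(D/(11B))^D$.*

**Proof** We approximate parity by a polynomial threshold, as in Daniely (2016), and let the task-specific classifier repair the errors.

Let $h=\sum_{i\in s_t}a_i$ and $p_t(h)=\pm\prod_z(h-z)$, where $z$ ranges over the $D$ integers in $(-D,D]$ whose parity is opposite to that of $|s_t|$. Both $p_t$ and $\chi_{s_t}$ change sign between consecutive values of $h$ in $[-D,D]$. So the sign can be chosen to make $f_t=\mathrm{sign}\,p_t$ equal $\chi_{s_t}$ whenever $|h|\le D$. Hoeffding's inequality gives the first property.

The $i$'th smallest distance $|h-z|$ is at least $i/2$, so $|p_t(h)|\ge D!/2^D\ge(D/(2e))^D$. Each factor $h-z$ is a linear functional of $\xi(a)$ of norm at most $2B$. Hence there is $w_t$ with $\|w_t\|\le1$ and

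$$f_t(a)\,\langle w_t,\xi(a)^{\otimes D}\rangle\ge(D/(11B))^D\qquad\text{for all }a.$$

Let $w=L^{-1/2}\sum_te_t\otimes w_t$ and $V=w\otimes\mathbb R^k$. If $E$ is the set of disagreements, then $w\otimes c_E$ has norm at most one and attains the stated margin. ■

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *Conference on Learning Theory*, 2024.

A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

S. Arora and R. Ge. New algorithms for learning in presence of errors. In *International Colloquium on Automata, Languages and Programming*, 2011.

R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. In *Conference on Learning Theory*, 2023.

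M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. In *Conference on Learning Theory*, 2015.

J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *Symposium on Theory of Computing*, 2021.

M. Bun, N. Mande, and J. Thaler. Sign-rank can increase under intersection. In *International Colloquium on Automata, Languages and Programming*, 2019.

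T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *Symposium on Theory of Computing*, 2016.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

T. Jebara. Multitask sparsity via maximum entropy discrimination. *Journal of Machine Learning Research*, 12:75–110, 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

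A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. In *Conference on Learning Theory*, 2013.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, 2013.

D. Newman. Rational approximation to |x|. *Michigan Mathematical Journal*, 11, 1964.

A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.

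N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *International Conference on Machine Learning*, 2021.
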